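# An exact and lossless reduction of independence testing from right-censored to uncensored lifetimes

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We reduce the problem of testing independence between a covariate and a right-censored lifetime to the same problem without censoring. The reduction is a tuning-free modification of the optimal transport algorithm of Rindt, Sejdinovic and Steinsaltz, and censoring may depend on the covariate in an arbitrary, unknown way. Under the null hypothesis the transformed data are exactly an i.i.d. sample with independent coordinates. To each alternative we attach a copula, its uncensored twin. A finite-sample bound with a universal constant shows that, near the null hypothesis, the transformed data behave like an i.i.d. sample from the twin, and that such a sample is as informative as the censored data. Under every fixed alternative the transformed data converge to the twin, whose mutual information equals the Kullback–Leibler divergence from the censored observation to the null hypothesis. No transformation that makes permutation tests exact can retain more.

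## 2 Introduction

We study whether a right-censored dataset can be turned into an uncensored one without invalidating permutation tests and without discarding evidence of dependence. Rindt et al. (2019) proposed this approach. Their test, optHSIC, moves each event to a similar individual by optimal transport and then applies a permutation test. They proved correct type 1 error when censoring is independent of the covariate, left dependent censoring and consistency open, and gave an example in which most of the power is lost. Fernández et al. (2023) pointed to loss of information as the price of transforming the data, and developed a kernel log-rank test that avoids a transformation.

Existing alternatives each analyse a particular kind of statistic. The kernel log-rank test is consistent, but its calibration is asymptotic. McKeague et al. (1995) transform a test process so that its limit is a Brownian sheet. The permutation schemes of Heinze et al. (2003) and Wang et al. (2010) address unequal censoring between groups. The test martingales of ter Schure et al. (2024) and de Roos and Jacobs (2026) are valid in finite samples, but conservative at a fixed sample size.

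We show that, after a modification of the algorithm, the whole testing problem can be transferred. Each law $P$ of covariate, lifetime and censoring time has an uncensored twin $Q_P$, and the following hold.

1. Under the null hypothesis every permutation test on the transformed data is exact, whatever the censoring.
2. The transformed data are within $30\varepsilon_n(P)$ in total variation of an i.i.d. sample from $Q_P$. Given the nuisance parameters, the censored data can be simulated back with the same error. The explicit quantity $\varepsilon_n(P)$ vanishes asymptotically for root-$n$ alternatives in every bounded direction, and for much larger alternatives under a Hölder condition.
3. For fixed $P$, the mutual information of $Q_P$ equals the divergence of the observed law from the null hypothesis.
4. No exact transformation retains more mutual information, and none is lossless uniformly over rough alternatives.

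The second statement is the main result. It is an equivalence of experiments in the sense of Le Cam, so it applies to all tests at once.

Several ingredients come from earlier work. Coupling the risk set to the individuals not yet used is the idea of Rindt et al. (2019), who also give the heuristic behind statement 1. That heuristic rests on the argument of Cox (1972). Ranks within risk sets were used by O'Brien (1978), and sequential ranks of uncensored data were studied by Khmaladze and Parjanadze (1986). Our construction of the twin, and the uncensored case of the information identity, are time-reversed forms of the insertion measure description of Kenyon et al. (2020). Lemma A.3 uses the Hellinger process method (Jacod and Shiryaev, 2003, Chapter V).

Section 3 fixes notation and Section 4 defines the transformation and the twin. Section 5 states its properties, and Section 6 shows what no transformation can achieve. Proofs are in the Appendix.

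## 3 Background Material

### 3.1 Right-censored lifetimes

Let $P$ be the law of a covariate $X\in\mathbb R^d$, a lifetime $T\in[0,\infty]$ and a censoring time $C\in[0,\infty]$. Put $Z=\min\{T,C\}$ and $\Delta=1\{T<C\}$, and let $P_{\rm obs}$ be the law of $(X,Z,\Delta)$. From an i.i.d. sample $D=((X_i,Z_i,\Delta_i))_{i=1}^n$ we test $H_0:X\perp T$. A law satisfying $H_0$ is called *null*. We make two assumptions throughout.

**Assumption 1:** $C\perp T\mid X$.

**Assumption 2:** On $[0,\infty)$, the law of $T$ given $X=x$ has a density. Its hazard rate is $\lambda(t|x)$.

The law of $(X,C)$ is unrestricted. Define
$$y(t)=P(Z\ge t),\qquad G(t)=P(Z\le t,\Delta=1),\qquad p=P(\Delta=1).$$
Let $\bar\lambda(t)=E[\lambda(t|X)\mid Z\ge t]$, with $\bar\lambda(t)=0$ when $y(t)=0$. Then $dG=y\bar\lambda\,dt$.

The *null projection* $P^0$ has the same law of $(X,C)$ as $P$, and an independent lifetime with hazard $\bar\lambda$. It collects the nuisance parameters. Without censoring it is the product of the marginals.

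### 3.2 Ranks and optimal transport

Fix a Borel injection $\iota:\mathbb R^d\to\mathbb R$, such as the identity when $d=1$ or a position along a space-filling curve. Give each individual an independent uniform label $\xi_i$, and order the individuals by $\iota(X_i)$, breaking ties by $\xi_i$. If $F$ is the distribution function of $\iota(X)$, then
$$X^*=(1-\xi)F(\iota(X)-)+\xi F(\iota(X))$$
is uniform on $[0,1]$. Almost surely it determines $X$ and induces the same order. Replacing $X$ by $X^*$ affects neither the assumptions nor $H_0$. Our algorithm uses only the order, so in the analysis **we write $X$ for $X^*$ and take it to be uniform on $[0,1]$.** All ranks refer to this order. We put $F_t(x)=P(X\le x\mid Z\ge t)$.

Given ordered sets of sizes $a$ and $b$, draw a uniform $V$ and select their elements of ranks $\lceil aV\rceil$ and $\lceil bV\rceil$. This is the monotone coupling of the two uniform distributions. On the line it is optimal for every convex cost of the displacement.

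### 3.3 Comparing distributions

We write $\mathrm{TV}$ for the largest difference between the probabilities of an event under two laws, and apply it to random variables through their laws. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $I(Q)$ for the mutual information of a bivariate law $Q$. The evidence against $H_0$ in one censored observation is
$$\mathcal I(P)=\inf_{P'\text{ null}}\mathrm{KL}(P_{\rm obs}\,\|\,P'_{\rm obs}).$$
A *rank test* is a possibly randomized test for uncensored data that depends only on the permutation linking covariate ranks to lifetime ranks. Unmarked norms of functions are $L^2$ norms for Lebesgue measure.

## 4 Data transformation based on monotone transport

### 4.1 Definition of the transformation

> **Algorithm 1.** *Input:* $D$, with observed event times $t_1<\dots<t_m$.
>
> 1. For $k\le m$, let $N_k$ be the number at risk at $t_k$, and let $r_k$ be the covariate rank of the failing individual among them. Draw $V_k$ uniformly from $((r_k-1)/N_k,\ r_k/N_k)$.
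> 2. For $m<k\le n$, draw $V_k$ uniformly from $(0,1)$.
> 3. Draw $n$ uniform variables and sort them as $U_{(1)}<\dots<U_{(n)}$. Let $L$ contain all individuals.
> 4. For $k=1,\dots,n$, select the member of $L$ whose covariate has rank $j_k=\lceil(n-k+1)V_k\rceil$ in $L$. Give it the lifetime $U_{(k)}$ and remove it from $L$.
>
> *Output:* the uncensored dataset $\tilde D=((X_i,\tilde T_i))_{i=1}^n$.

All draws are independent given $D$. With balanced search trees the algorithm needs $O(n\log n)$ comparisons.

### 4.2 Comments on the algorithm

Steps 1 and 4 couple the risk set to $L$ monotonically. There are three changes from the algorithm of Rindt et al. (2019).

- The observed times are replaced by independent order statistics. Under dependent censoring, later event times can carry information about who failed earlier, even under $H_0$.
- The individuals left after the last event receive distinct times in random order, so the number of events is not revealed.
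- Transport follows a strict order. With a discrete covariate, information that would be lost by merging groups is kept in the tie-breaking labels.

Without censoring, $L$ always equals the risk set, and the output has the same ranks as the input.

### 4.3 Intuition behind the transformation: the uncensored twin

Measure time by the fraction of the population that has had an observed event, and measure the covariate by its quantile in the risk set. For $0<u<p$ put
$$t(u)=\inf\{t:G(t)\ge u\},\qquad q(u,v)=\big(t(u),F_{t(u)}^{-1}(v)\big).$$
The *rank hazard* of $P$ is
$$\rho_P(u,v)=\frac{\lambda\big(t(u)\mid F^{-1}_{t(u)}(v)\big)}{\bar\lambda(t(u))}\quad(u<p),\qquad \rho_P(u,v)=1\quad(u\ge p).$$
We also set it to 1 on the null set of $u$ where the denominator is $0$ or $\infty$. Then $\int\rho_P(u,v)\,dv=1$ for all $u$, and $\rho_P\equiv1$ under $H_0$.

The variable $V_k$ has approximately the density $\rho_P(k/n,\cdot)$. The output should therefore depend on $P$ essentially through $\rho_P$ alone. Moreover, every rank hazard occurs without censoring.

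**Lemma 4.1.** *Let $R(u,v)=\int_0^v\rho_P(u,w)\,dw$, extended by $0$ for $v<0$ and by $1$ for $v>1$. For each $x\in[0,1]$ the equation*
$$b(u,x)=x-\int_0^uR\Big(s,\frac{b(s,x)}{1-s}\Big)ds,\qquad 0\le u<1,\tag{1}$$
*has a unique continuous solution. There is an absolutely continuous law $Q_P$ on $[0,1]^2$ with uniform marginals such that $Q_P(X\le x,T\ge u)=b(u,x)$. Taken with $C=\infty$, it has rank hazard $\rho_P$, and its null projection is uniform on the square.*

*Proof.* See Appendix. ∎

We call $Q_P$ the *twin* of $P$.

## 5 Testing on the transformed dataset

### 5.1 Type 1 error

**Theorem 5.1.** *Under $H_0$, for every $n$, the variables $V_1,\dots,V_n$ are i.i.d. uniform and independent of the covariates. The same holds for $\tilde T_1,\dots,\tilde T_n$. Hence any permutation test applied to $\tilde D$, with $B$ random permutations and ties broken at random, has a $p$-value that is uniform on $\{1/(B+1),\dots,1\}$.*

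*Proof.* See Appendix. ∎

The statistic may use the original multivariate covariates.

### 5.2 Equivalence with an uncensored sample

For a square-integrable function $a$ on $[0,1]^2$, with values in a separable Hilbert space, define
$$e_n(a)^2=\inf_{\gamma\in C^1}\Big\{n\|a-\gamma\|^2+\|\partial_u\gamma\|^2+(1+\log n)\sup_u\|\partial_v\gamma(u,\cdot)\|^2\Big\}.$$
Put $\varepsilon_n(P)=e_n(\sqrt{\rho_P})$. Roughly, $\varepsilon_n(P)^2$ is the information carried by variation of the rank hazard over distances of order $n^{-1/2}$.

**Theorem 5.2.** *Let $P$ satisfy Assumptions 1 and 2, let $n\ge1$, and let $D'$ be an i.i.d. sample of size $n$ from $Q_P$.*

*(a) We have*
$$\mathrm{TV}(\tilde D,D')\le30\,\varepsilon_n(P).$$

*(b) There is a Markov kernel $K$, depending only on $n$ and $P^0$, which maps the ranks of an uncensored dataset to a censored dataset and satisfies*
$$\mathrm{TV}(K(D'),D)\le30\,\varepsilon_n(P).$$

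*Proof.* See Appendix. ∎

On any family of laws with a common null projection and $\sup\varepsilon_n\to0$, the censored and uncensored experiments are thus asymptotically equivalent, with the same sample size. The direction used in practice is Algorithm 1, which needs no knowledge of $P^0$.

**Corollary 5.1.** *(a) Every rank test $\psi$ has the same size on $\tilde D$ as on uncensored data, and $|E\psi(\tilde D)-E\psi(D')|\le30\varepsilon_n(P)$ for every $P$.*

*(b) Let $\phi$ be any test based on $D$, with rejection probability $\alpha$ under one null law $P_*$. There is a rank test $\psi$ that rejects on $\tilde D$ with probability exactly $\alpha$ under every null law, and satisfies*
$$|E_P\psi(\tilde D)-E_P\phi(D)|\le60\,\varepsilon_n(P)\qquad\text{whenever }P^0=P_*.$$

*Proof.* See Appendix. ∎

In (b), $\phi$ may be designed by an oracle who knows the censoring law and the baseline hazard, and it need not be valid under any other null law. The next result shows when the error is small.

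**Proposition 5.1.** *(a) Let $P_0$ be null with hazard $\lambda_0$, and let $h$ be bounded and measurable. Let $P_n$ have the same law of $(X,C)$ and hazard $\lambda_0(t)\{1+h(t,x)/\sqrt n\}$. Then $\varepsilon_n(P_n)\to0$.*

*(b) Suppose that $C\le1$, that $P(C=1\mid X)\ge c>0$, and that $\lambda(t|x)=1+h(t,x)$ for $t\le1$. Suppose also that, for some $\beta\le1/2$ and $0<\theta\le1/2$,*
$$|h|\le\beta,\qquad |h(t,x)-h(t',x')|\le\beta(|t-t'|+|x-x'|)^\theta.$$
*Then $\varepsilon_n(P)^2\le c_1\beta^2n^{1-\theta}(1+\log n)$, where $c_1$ depends only on $c$.*

*Proof.* See Appendix. ∎

Neither part requires smooth censoring, and (a) holds in every dimension. Part (b) goes beyond contiguous alternatives. For $d=1$, the usual least favourable alternatives of smoothness $s$ consist of bumps of width $n^{-1/(2s+1)}$ and height $n^{-s/(2s+1)}$ (Ingster and Suslina, 2003). Taking $\theta=1/2$ covers them when $s>3/2$. For $d\ge2$ and a covariate density bounded below on a cube, the Hilbert curve order gives $\theta=1/d$ for Lipschitz hazards.

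### 5.3 Fixed alternatives

Far from the null hypothesis the bound in Theorem 5.2 may exceed one. The twin still describes the output.

**Theorem 5.3.** *For every $P$, the empirical distribution of $\tilde D$ converges weakly in probability to $Q_P$, and*
$$I(Q_P)=\iint\rho_P\log\rho_P=\mathrm{KL}(P_{\rm obs}\|P^0_{\rm obs})=\mathcal I(P).$$
*The level-$\alpha$ distance covariance permutation test on the ranks of $\tilde D$, with $B+1\ge1/\alpha$, has power tending to one whenever $\mathcal I(P)>0$.*

*Proof.* See Appendix. ∎

If $\mathcal I(P)=0$, then $P_{\rm obs}=P^0_{\rm obs}$ and no valid test has power above its level. The test therefore detects every alternative that can be detected.

### 5.4 Reproducing a given log-rank test

The test $\psi$ in Corollary 5.1(b) depends on $P_*$. For log-rank statistics, a negligible part of the data removes this dependence. Let $w(t,x)$ be bounded and measurable with values in a separable Hilbert space. With $i_k$ the individual failing at $t_k$, put
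$$S_n=\frac1{\sqrt n}\sum_{k\le m}\Big\{w(t_k,X_{i_k})-\frac1{N_k}\sum_{j:Z_j\ge t_k}w(t_k,X_j)\Big\}.$$
For the feature map of a bounded kernel, $\|S_n\|^2$ is the statistic of Fernández et al. (2023).

Let $J_k=((k-1)/n,k/n]$. For square-integrable $a$, let $\bar a(k,j)$ be its average over $J_k\times(\frac{j-1}{n-k+1},\frac j{n-k+1}]$. Define the rank statistic
$$\tilde S_n(a)=\frac1{\sqrt n}\sum_{k=1}^n\Big\{\bar a(k,j_k)-\frac1{n-k+1}\sum_{j=1}^{n-k+1}\bar a(k,j)\Big\}.$$
Set aside an independent pilot sample of size $n'$. Let $\hat a(u,v)$ be $w$ evaluated at the $\lceil n'u\rceil$-th pilot event time and the $v$-quantile of the pilot covariates then at risk. If there is no such event, let $\hat a(u,v)=0$.

**Theorem 5.4.** *The permutation test based on $\|\tilde S_n(\hat a)\|$ is exact for all $n$ and $n'$. If $n'\to\infty$, however slowly, then under every null law*
$$E\|\tilde S_n(\hat a)-S_n\|^2\to0.$$
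*If $\|S_n\|$ has a continuous limiting null distribution, the full permutation $p$-value and the asymptotic $p$-value of $\|S_n\|$ differ by $o_P(1)$, under that null law and under contiguous alternatives.*

*Proof.* See Appendix. ∎

## 6 Limits on alternative transformations

One might prefer a transformation that reproduces the law of $(X,T)$ itself. Call a randomized map from $D$ to $n$ Euclidean pairs $(\hat X_i,\hat T_i)$ *exact* if, under every null law, permuting the $\hat T_i$ leaves the law of the output unchanged.

**Theorem 6.1.** *Suppose that under $P$ the empirical distributions produced by a sequence of exact transformations converge weakly in probability to a law $Q'$. Then*
$$I(Q')\le\mathcal I(P).$$
*Let $\lambda_T$ be the marginal hazard of $T$. If $I(X;T)<\infty$ and $\int_Z^T|\lambda(t|X)-\lambda_T(t)|\,dt>0$ with positive probability, then $Q'$ cannot be the law of $(X,T)$.*

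*Proof.* See Appendix. ∎

By Theorem 5.3, Algorithm 1 attains this bound for all $P$ simultaneously. Some penalty for roughness in Theorem 5.2 is also unavoidable.

**Theorem 6.2.** *Consider any transformations that assign synthetic lifetimes to the original covariates, such that under every null law these lifetimes are i.i.d. uniform and independent of the covariates. There are a null law $P_*$ and contiguous alternatives $P_n$, with $P_n^0=P_*$, such that for large $n$:*

- *the laws of $D$ under $P_n$ and $P_*$ are at total variation distance at least $0.276$;*
- *the laws of the output are at distance at most $0.267$.*

*Hence no kernel reconstructs $D$ from the output with vanishing error under both laws.*

*Proof.* See Appendix. ∎

## 7 Discussion

Removing censoring by optimal transport can be made exact under arbitrary covariate-dependent censoring. It can also be made lossless, in Le Cam's sense near the null hypothesis and in the sense of mutual information at fixed alternatives. The price is that the output follows the twin rather than the law of $(X,T)$, and Theorem 6.1 shows that some distortion is necessary. The output is therefore meant for testing, not for estimating survival curves.

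The results concern Algorithm 1 and not the unmodified optHSIC. They are theoretical, and we have not studied finite-sample power by simulation. Exactness and Theorem 5.3 hold for every ordering of the covariates, but $\varepsilon_n$ depends on the ordering, and we do not claim that Proposition 5.1(b) is sharp. Conditional independence given a continuous covariate is not covered.

## A Appendix

### A.1 Example of the transformation

Let five individuals leave the study in the covariate order $0.7,\ 0.9,\ 0.2,\ 0.5,\ 0.4$, with the second and fifth censored. The events have $(r_k,N_k)=(4,5),(1,3),(2,2)$. One possible draw is $V=(0.71,0.30,0.55,0.81,0.12)$, which gives $(j_k)=(4,2,2,2,1)$. The synthetic lifetimes then go, in increasing order, to $0.7,\ 0.4,\ 0.5,\ 0.9,\ 0.2$.

### A.2 Notation and two identities

Write $\rho=\rho_P$ and $d\Lambda=\bar\lambda\,dt$. Let $\mathbb P$ and $\mathbb P^0$ be the laws of $(D,V)$ under $P$ and $P^0$. We use the following processes.

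- $N(t)$ is the number at risk. Integrands containing this factor are zero when $N(t)=0$.
- $\kappa(t)=1+\#\{k:t_k<t\}$.
- $W_t(v)$ is the $\lceil N(t)v\rceil$-th smallest of the values $F_t(X_j)$ with $Z_j\ge t$. Given $N(t)$, these values are i.i.d. uniform.
- $f_t(v)=\rho(G(t),W_t(v))$.

We have $t(G(t))=t$ for $dG$-almost every $t$, and $F_t^{-1}(F_t(x))=x$ for $F_t$-almost every $x$. Thus, for almost every $t$ and almost surely on $\{Z\ge t\}$,
$$\lambda(t|X)=\bar\lambda(t)\rho(G(t),F_t(X)).$$
In particular, on $\{\Delta=1\}$ the pair $(G(Z),F_Z(X))$ has subdensity $\rho$ on $(0,p)\times(0,1)$.

Use the filtration generated by the covariates, the observed history, and the marks $V_k$ with $t_k\le t$. By Assumptions 1 and 2, an individual at risk fails with intensity $\lambda(t|X_j)$. Its mark is then uniform on an interval of length $1/N(t)$. The compensator formula (Andersen et al., 1993, Chapters II–III) gives, for every predictable $\zeta$ that is nonnegative or bounded,
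$$E\sum_{k\le m}\zeta_{t_k}(V_k)=E\int N(t)\int_0^1\zeta_t(v)f_t(v)\,dv\,d\Lambda(t).\tag{2}$$

Both $\int N\,d\Lambda$ and $\int N(\int f_t)\,d\Lambda$ have expectation $np$. Under $P$, therefore, $\Lambda(Z)$ is finite almost surely, and $\bar\lambda(Z)>0$ at events. It follows that $\mathbb P\ll\mathbb P^0$. The censoring factors cancel in the likelihood ratio, and $\mathbb P$-almost surely
$$\frac{d\mathbb P}{d\mathbb P^0}=\prod_{k\le m}f_{t_k}(V_k)\,\exp\Big\{-\int N(t)\Big(\int f_t-1\Big)d\Lambda(t)\Big\}.\tag{3}$$

### A.3 Proof of Lemma 4.1

The integrand in (1) is bounded, measurable in $s$ and continuous in $b$, so Carathéodory's theorem gives a solution. Since $R$ is nondecreasing in its second argument, the absolute difference of two solutions is nonincreasing in $u$. This proves uniqueness. It also shows that for $x\le x'$ the difference $b(u,x')-b(u,x)$ lies in $[0,x'-x]$ and is nonincreasing in $u$. Finally, $b(u,0)=0$ and $b(u,1)=1-u$. Hence $b$ defines a law $Q_P$ with uniform marginals.

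The distribution function of $X$ given $T\ge u$ is $A_u(x)=b(u,x)/(1-u)$, which is Lipschitz in $x$. By (1) and a change of variables,
$$Q_P(X\le x,T<u)=\int_0^u\!\!\int_0^x\rho(s,A_s(z))A_s'(z)\,dz\,ds.$$
So $Q_P$ has density $\rho(u,A_u(x))A_u'(x)$. Its conditional survival function is $(1-u)A_u'(x)$, so its hazard is $\rho(u,A_u(x))/(1-u)$. The average hazard in the risk set is $1/(1-u)$, and $G(u)=u$. The last two claims follow. ∎

### A.4 Proof of Theorem 5.1

Under $H_0$ we have $f_t\equiv1$. Let $\chi$ be a bounded function of the covariates and $V_1,\dots,V_{k-1}$, and let $g$ be bounded with $\int g=0$. The process $\zeta_t(v)=1\{\kappa(t)=k\}\chi g(v)$ is predictable, so (2) gives
$$E[1\{m\ge k\}\chi\,g(V_k)]=0.$$
On $\{m<k\}$ the variable $V_k$ is a fresh uniform draw, so the same identity holds there. Thus $V_k$ is uniform and independent of the covariates and the earlier marks.

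The $j_k$ are consequently independent and uniform on their ranges. Given the covariates, step 4 selects the individuals in a uniformly random order. Assigning independent uniform order statistics in such an order gives i.i.d. uniform lifetimes. The observed and permuted statistics are then exchangeable, so the $p$-value is uniform. ∎

### A.5 Proofs of Theorem 5.2 and Corollary 5.1

**Lemma A.1.** *Let $W$ be the empirical quantile function of $N$ independent uniform variables. For Hilbert-valued $s\in L^2[0,1]$ and $\gamma\in C^1[0,1]$,*
$$E\|s\circ W-s\|^2\le6\|s-\gamma\|^2+6\|\gamma'\|^2/N.$$

*Proof.* The quantity $\eta=\sup_v|W(v)-v|$ is the Kolmogorov–Smirnov statistic. Massart (1990) proved that $P(\eta>z)\le2e^{-2Nz^2}$, so $E\eta^2\le1/N$. By Cauchy–Schwarz,
$$\|\gamma(W(v))-\gamma(v)\|^2\le\eta\int_{|w-v|\le\eta}\|\gamma'(w)\|^2dw.$$
Integrating over $v$ gives $\|\gamma\circ W-\gamma\|^2\le2\eta^2\|\gamma'\|^2$. Also $E\|(s-\gamma)\circ W\|^2=\|s-\gamma\|^2$. Now write
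$$s\circ W-s=(s-\gamma)\circ W+(\gamma\circ W-\gamma)+(\gamma-s),$$
and bound the squared norm by three times the sum of the squared norms. ∎

**Lemma A.2.** *Let $a$ be Hilbert-valued and square-integrable on $[0,1]^2$. Write $a_u=a(u,\cdot)$, and suppose that $a_u=a_1$ for $u\ge p$. Then*
$$E\int N(t)\,n\!\int_{J_{\kappa(t)}}\!\|a_{G(t)}\circ W_t-a_u\|^2du\,d\Lambda(t)+E\sum_{k>m}n\!\int_{J_k}\!\|a_1-a_u\|^2du\le24\,e_n(a)^2.$$

*Proof.* Put $\omega_k(u')=n\int_{J_k}\|a_{u'}-a_u\|^2du$. The left side is at most $2(A+B)$, where
$$A=E\int N(t)\|a_{G(t)}\circ W_t-a_{G(t)}\|^2d\Lambda,$$
$$B=E\int N(t)\,\omega_{\kappa(t)}(G(t))\,d\Lambda+E\sum_{k>m}\omega_k(1).$$
Fix $\gamma\in C^1$.

For $A$, apply Lemma A.1 conditionally on $N(t)$. We have $EN(t)=ny(t)$, $P(N(t)\ge1)\le\min\{1,ny(t)\}$, $d\Lambda=dG/y$ and $y(t)\ge p-G(t)$. Hence
$$\begin{aligned}A&\le6n\|a-\gamma\|^2+6\int_0^p\min\Big\{n,\frac1{p-u}\Big\}\|\partial_v\gamma(u,\cdot)\|^2du\\&\le6n\|a-\gamma\|^2+6(1+\log n)\sup_u\|\partial_v\gamma(u,\cdot)\|^2.\end{aligned}$$

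For $B$, condition on a given individual being at risk at $t$. The number of earlier events is then binomial with parameters $n-1$ and $G(t)$. With $M_u\sim\mathrm{Bin}(n-1,u)$, the first term of $B$ therefore equals
$$n\int_0^pE\,\omega_{1+M_u}(u)\,du=E\sum_{k=1}^n\omega_k(U_{(k)})1\{U_{(k)}<p\},$$
where the $U_{(k)}$ are uniform order statistics. Since $m\sim\mathrm{Bin}(n,p)$, the second term equals the same expression with $1\{U_{(k)}\ge p\}$. So, with $W$ the empirical quantile function of these $n$ variables,
$$B=nE\int_0^1\|a_{W(u)}-a_u\|^2du\le6n\|a-\gamma\|^2+6\|\partial_u\gamma\|^2.$$
Here we applied Lemma A.1 to the Hilbert-valued function $u\mapsto a_u$. Add the two bounds and take the infimum over $\gamma$. ∎

Define the probability densities
$$g_k(v)=n\int_{J_k}\rho(u,v)\,du,\qquad \pi(v_1,\dots,v_n)=\prod_{k=1}^ng_k(v_k).$$
They depend on $P$ only through $\rho$. Let $d\mathbb P'=\pi(V)\,d\mathbb P^0$. By Theorem 5.1 this is a probability measure, under which $V$ has density $\pi$.

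**Lemma A.3.** $\mathrm{TV}(\mathbb P,\mathbb P')\le15\,\varepsilon_n(P)$.

*Proof.* All expectations are under $\mathbb P$. Put
$$\mathcal E_1=E\int N(t)\big\|\sqrt{f_t}-\sqrt{g_{\kappa(t)}}\big\|^2d\Lambda,\qquad \mathcal E_2=E\sum_{k>m}\|1-\sqrt{g_k}\|^2.$$
The map $g\mapsto(\sqrt f-\sqrt g)^2$ is convex. Jensen's inequality and Lemma A.2 with $a=\sqrt\rho$ give
$$\mathcal E_1+\mathcal E_2\le24\,\varepsilon_n(P)^2.\tag{4}$$

*The marks after the last event.* Given $(D,V_1,\dots,V_m)$, the remaining marks are independent. They are uniform under $\mathbb P$ and have densities $g_k$ under $\mathbb P'$. Total variation is at most the $L^2$ distance between root densities, and the square of that distance is subadditive over products. The expected distance between the two conditional laws is thus at most $\sqrt{\mathcal E_2}$.

*The data and the earlier marks.* Define
$$Y_t=\prod_{t_k\le t}\sqrt{\frac{g_k(V_k)}{f_{t_k}(V_k)}}\;\exp\Big\{\frac12\int_0^tN(s)\Big(\int f_s-1\Big)d\Lambda(s)\Big\}.$$
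By (3), the total variation distance between the two laws of $(D,V_1,\dots,V_m)$ is $E(1-Y_\infty^2)_+$.

Let $\tau=\inf\{t:Y_t>2\}$, so that $Y_{t-}\le2$ for $t\le\tau$. Write $Y_\tau-1$ as the sum of its jumps plus its absolutely continuous part, and apply (2) to the jumps. All terms are integrable, because $\int\sqrt{f_tg_k}\le(1+\int f_t)/2$. This gives
$$\begin{aligned}EY_\tau-1&=E\int_0^\tau Y_{t-}N(t)\Big\{\int\sqrt{f_tg_{\kappa(t)}}-\int f_t+\frac12\Big(\int f_t-1\Big)\Big\}d\Lambda\\&=-\frac12E\int_0^\tau Y_{t-}N(t)\big\|\sqrt{f_t}-\sqrt{g_{\kappa(t)}}\big\|^2d\Lambda\ \ge\ -\mathcal E_1.\end{aligned}$$
The same computation for $Y^2$ gives
$$EY_\tau^2-1=E\int_0^\tau Y_{t-}^2N(t)\Big\{\int g_{\kappa(t)}1\{f_t>0\}-1\Big\}d\Lambda\le0.$$
Hence $E(1-Y_\tau)^2\le2\mathcal E_1$.

We have $(1-Y_\infty^2)_+\le2|1-Y_\tau|$. This is immediate if $\tau=\infty$, and otherwise follows from $Y_\tau\ge2$. Therefore $E(1-Y_\infty^2)_+\le\sqrt{8\mathcal E_1}$.

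Combining the two parts with Cauchy–Schwarz and (4),
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{8\mathcal E_1}+\sqrt{\mathcal E_2}\le3\sqrt{24}\,\varepsilon_n(P)\le15\,\varepsilon_n(P).\qquad∎$$

*Proof of Theorem 5.2(a).* Step 4 defines a deterministic map $\Psi$ with $\tilde D=\Psi(\mathbf X,V,\mathbf U)$, where $\mathbf X$ is the vector of covariates and $\mathbf U$ the vector of order statistics. Let $D^\pi$ be the value of $\Psi$ when its three arguments are independent and $V$ has density $\pi$.

Under $\mathbb P^0$, the vectors $V$ and $\mathbf X$ are independent. Multiplying the law by $\pi(V)$ preserves this independence and the law of $\mathbf X$. Lemma A.3 therefore gives $\mathrm{TV}(\tilde D,D^\pi)\le15\varepsilon_n(P)$.

Now apply step 1 to $D'$, obtaining marks $V'$. As there is no censoring, $D'=\Psi(\mathbf X',V',\mathbf T')$, where $\mathbf T'$ is its vector of ordered lifetimes. By Lemma 4.1, $Q_P$ has the same $\pi$ and $\varepsilon_n$ as $P$, and its null projection is uniform. Under that projection the ordered lifetimes are independent of their ranks and of the covariates. With Theorem 5.1, this makes $\mathbf X'$, $V'$ and $\mathbf T'$ independent. Lemma A.3 applied to $Q_P$ gives $\mathrm{TV}(D',D^\pi)\le15\varepsilon_n(P)$. The triangle inequality completes the proof. ∎

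*Proof of Theorem 5.2(b).* Let $K$ first apply step 1 to its input, which uses only ranks, to obtain $V'$. Let it then draw a dataset from the conditional law of $D$ given $V=V'$ under $\mathbb P^0$.

This conditional law is the same under $\mathbb P'$. If $V'$ had density $\pi$, the result would thus have the $\mathbb P'$-law of $D$, which is within $15\varepsilon_n(P)$ of its $\mathbb P$-law. When the input is $D'$, Lemma A.3 for $Q_P$ shows that the law of $V'$ is within $15\varepsilon_n(P)$ of $\pi$. ∎

*Proof of Corollary 5.1.* Part (a) follows from Theorems 5.1 and 5.2(a). For (b), build $K$ from $P_*$ and let $\psi$ apply $\phi$ to the output of $K$. Under any null law the marks $V'$ computed from $\tilde D$ are i.i.d. uniform, so $K(\tilde D)$ is exactly a sample from $P_*$. If $P^0=P_*$, the two parts of Theorem 5.2 give $\mathrm{TV}(K(\tilde D),D)\le60\varepsilon_n(P)$. ∎

### A.6 Proof of Proposition 5.1

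(a) Mark the quantities belonging to $P_n$ with a subscript $n$, and leave those of $P_0$ unmarked. By Scheffé's lemma, $P_n\to P_0$ in total variation. Hence $G_n\to G$ uniformly and $p_n\to p$. For all but countably many $u<p$, we have $t_n(u)\to t(u)$ and $t(u)$ is not an atom of $Z$. For such $u$, $F_{n,t_n(u)}\to F_{t(u)}$. Thus $q_n\to q$ almost everywhere on $\{u<p\}$.

We claim that
$$(h\circ q_n)1\{u<p_n\}\to(h\circ q)1\{u<p\}\quad\text{in }L^2.\tag{5}$$
For continuous $h$ this is bounded convergence. In general, $q_n$ maps $\rho_n1\{u<p_n\}\,du\,dv$ to the law $\nu_n$ of $(Z,X)$ on $\{\Delta=1\}$. We have $\rho_n\ge1/2$ for large $n$, and $\nu_n\to\nu$ in total variation. Approximating $h$ in $L^2(\nu)$ by bounded continuous functions proves (5).

For $u<p_n$,
$$\rho_n=\frac{1+n^{-1/2}h\circ q_n}{1+n^{-1/2}\int h\circ q_n\,dv}.$$
By (5), $\sqrt n(\sqrt{\rho_n}-1)$ converges in $L^2$ to some function $a$. Taking $\gamma=1+\eta/\sqrt n$ with $\eta\in C^1$ gives $\limsup\varepsilon_n(P_n)^2\le\|a-\eta\|^2$, which can be made arbitrarily small.

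(b) Below, $\lesssim$ hides constants depending only on $c$. For $t\le1$ we have $P(Z\ge t\mid X)\ge c':=ce^{-3/2}$. So $F_t$ has density at least $c'$, and $F_t^{-1}$ is $1/c'$-Lipschitz. For $t<t'\le1$ we have $\|F_t-F_{t'}\|_\infty\le(y(t)-y(t'))/y(t)$, and therefore $\|F_t^{-1}-F_{t'}^{-1}\|_\infty\lesssim y(t)-y(t')$.

Put $\mu(u)=t(u)-y(t(u))$ for $u<p$, and $\mu(u)=2$ for $u\ge p$. This function is nondecreasing, takes values in $[-1,2]$, and jumps by at least 1 at $p$. The function $s=\sqrt\rho$ satisfies $|s-1|\lesssim\beta$, and so
$$|s(u,v)-s(u',v')|\lesssim\beta\big(|\mu(u)-\mu(u')|^\theta+|v-v'|^\theta\big).$$
Extend $s$ and $\mu$ by their boundary values. Let $\gamma$ be the convolution of $s$ with a smooth product kernel of radius $\delta=n^{-1/2}$. With $\omega(u)=\mu(u+\delta)-\mu(u-\delta)$,
$$|\gamma-s|+\delta|\partial_u\gamma|\lesssim\beta(\omega(u)^\theta+\delta^\theta),\qquad\delta|\partial_v\gamma|\lesssim\beta\delta^\theta.$$
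Since $\int\omega\le6\delta$ and $2\theta\le1$, Jensen's inequality gives $\int_0^1\omega^{2\theta}\le(6\delta)^{2\theta}$. Each term in the definition of $e_n(s)^2$ is thus $\lesssim\beta^2n^{1-\theta}(1+\log n)$. ∎

### A.7 Proof of Theorem 5.3

*The marks.* By the Glivenko–Cantelli theorem for rectangles, $k/n-G(t_k)\to0$ uniformly over $k\le m$. For each $\eta>0$, also $V_k-F_{t_k}(X_{i_k})\to0$ uniformly over events with $G(t_k)\le p-\eta$. The pair $(G(Z),F_Z(X))$ has subdensity $\rho$ on $\{\Delta=1\}$, the remaining marks are independent and uniform, and $m/n\to p$. So the empirical distribution of the points $(k/n,V_k)$ converges weakly in probability to $\rho\,du\,dv$.

*The output.* Fix $x$. Let $nb_n(k/n)$ be the number of members of $L$ with covariate at most $x$ after $k$ selections, and interpolate linearly. Then $b_n$ is 1-Lipschitz, $b_n(0)\to x$, and
$$b_n(k/n)=b_n(0)-\frac1n\sum_{j\le k}1\Big\{V_j\le\frac{b_n((j-1)/n)}{1-(j-1)/n}\Big\}.$$
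From any subsequence, extract one along which the preceding convergences hold almost surely, and fix such an outcome. By Arzelà–Ascoli, the $b_n$ are relatively compact. Let $b$ be a uniform limit. The graph of $b(s)/(1-s)$ over $[0,u]$, with $u<1$, has measure zero, so we may pass to the limit in the sum. Thus $b$ solves (1), and it equals $b(\cdot,x)$ by uniqueness. Since $U_{(k)}-k/n\to0$ uniformly, the empirical distribution of $\tilde D$ converges to $Q_P$.

*The information.* Take logarithms in (3) with $n=1$. The exponent has mean zero, so
$$\mathrm{KL}(P_{\rm obs}\|P^0_{\rm obs})=E[\Delta\log\rho(G(Z),F_Z(X))]=\iint\rho\log\rho.$$
The same identity for $Q_P$ gives $I(Q_P)=\iint\rho\log\rho$. Hence $\mathcal I(P)\le I(Q_P)$. Theorem 6.1, whose proof does not use the present theorem, applies to the normalized ranks of $\tilde D$ and gives the reverse inequality.

*Consistency.* On $[0,1]^2$, distance covariance is weakly continuous and vanishes only at product laws (Székely et al., 2007). If $\mathcal I(P)>0$, its value on the normalized ranks of $\tilde D$ tends to a positive constant. After a uniform random permutation it tends to zero in probability. The observed statistic is therefore the largest of the $B+1$ values with probability tending to one. ∎

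### A.8 Proof of Theorem 5.4

Exactness follows from Theorem 5.1, conditionally on the pilot. Fix a null law and put $a=(w\circ q)1\{u<p\}$. Since $C^1$ functions are dense in $L^2$, we have $e_n(a)^2/n\to0$.

Let $A_k=a_{G(t_k)}\circ W_{t_k}$ for $k\le m$, and $A_k=0$ otherwise. The function $a^*(u,v)=A_{\lceil nu\rceil}(v)$ is the estimator $\hat a$ computed from $D$ in place of the pilot. Formula (2) with $f_t\equiv1$ and Lemma A.2 give
$$E\|a^*-a\|^2\le24e_n(a)^2/n\to0.$$
In the same way, $E\|\hat a-a\|^2\to0$.

Regard $\bar a$ as a step function on the square. Averaging over cells is a contraction in $L^2$, and the cell diameters tend to zero away from $u=1$, so $\|\bar a-a\|\to0$. Now
$$S_n=n^{-1/2}\sum_k\Big\{A_k(V_k)-\int A_k\Big\},$$
and $\tilde S_n(a)$ has the same form with $\bar a$ in place of $a^*$. By (2), $V_k$ is uniform given everything that precedes it, including $A_k$. Orthogonality of martingale increments yields
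$$E\|S_n-\tilde S_n(a)\|^2\le E\|a^*-\bar a\|^2\to0,$$
$$E\big[\|\tilde S_n(\hat a)-\tilde S_n(a)\|^2\mid\text{pilot}\big]\le\|\hat a-a\|^2.$$
This proves the convergence in mean square.

The permutation distribution of $\tilde S_n(\hat a)$ is its null distribution given the pilot. By the last two displays, its Wasserstein distance from the law of $S_n$ tends to zero in probability. A continuous limiting distribution function then gives the claim about $p$-values. Contiguity extends it to the alternatives. ∎

### A.9 Proof of Theorem 6.1

We use the method of types (Cover and Thomas, 2006, Chapter 11). The corresponding large deviation principle is due to Trashorras (2008).

The quantity $I(Q')$ is the supremum of the mutual informations of its discretizations on finite product grids with $Q'$-null boundaries. Fix such a grid with $a\times b$ cells, and a number $c$ below its mutual information. Let $\hat I$ be the mutual information of the empirical contingency table $(n_{ij})$ of the output, and let $E_n=\{\hat I\ge c\}$. Then $P(E_n)\to1$.

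Under a null law $P'$, exactness implies that, given its margins, a table has probability
$$\binom n{(n_{ij})}\Big/\Big\{\binom n{(n_{i\cdot})}\binom n{(n_{\cdot j})}\Big\}\le(n+1)^{a+b}e^{-n\hat I}.$$
The inequality holds because a multinomial coefficient with $k$ classes and empirical entropy $\mathsf H$ lies between $(n+1)^{-k}e^{n\mathsf H}$ and $e^{n\mathsf H}$. Summing over tables gives $P'(E_n)\le(n+1)^{ab+a+b}e^{-nc}$. By the data processing inequality,
$$n\,\mathrm{KL}(P_{\rm obs}\|P'_{\rm obs})\ge P(E_n)\log\frac1{P'(E_n)}-\log2.$$
Dividing by $n$ and letting $n\to\infty$ gives $\mathrm{KL}(P_{\rm obs}\|P'_{\rm obs})\ge c$. This proves the bound.

For the last claim, let $P'$ have the same law of $(X,C)$ as $P$ and an independent lifetime with hazard $\lambda_T$. Put
$$\Xi(t,x)=\lambda(t|x)\log\frac{\lambda(t|x)}{\lambda_T(t)}-\lambda(t|x)+\lambda_T(t).$$
This is nonnegative and vanishes only where the two hazards agree. Taking expected log-likelihood ratios with and without censoring gives
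$$\mathcal I(P)\le E\int_0^Z\Xi(t,X)\,dt<E\int_0^T\Xi(t,X)\,dt=I(X;T).\qquad∎$$

### A.10 Proof of Theorem 6.2

Under $P_*$, let $X$ and $T$ be uniform, let $C$ be $0$ or $\infty$ with equal probabilities, and let all three be independent. Let $\sigma(t)=1$ for $t\le1/2$ and $\sigma(t)=-1$ otherwise. Divide $[0,1]$ into $n^3$ equal cells. Let $h$ take opposite values $\pm1$ on the two halves of each cell, with signs chosen independently and fairly for different cells.

Under $P_h$, keep the law of $(X,C)$ and give $T$ the conditional density $1+n^{-1/2}h(x)\sigma(t)$. Then $T$ is marginally uniform and $C$ is independent of $(X,T)$, so $P_h^0=P_*$. The likelihood ratio of $D$ is
$$\prod_{i=1}^n\{1+n^{-1/2}\Delta_ih(X_i)\sigma(T_i)\}.$$
Its law under $P_*$ does not depend on $h$, and its logarithm converges in distribution to $N(-1/4,1/2)$. So the alternatives are contiguous. With $\Phi$ the standard normal distribution function, the total variation distance tends to $2\Phi(1/\sqrt8)-1>0.276$.

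We next show that under $P_*$ the vector $(C_i)$ is independent of the output. For distinct $x_1,\dots,x_n$ and any $c\in\{0,\infty\}^n$, some dyadic step function $c(\cdot)$ satisfies $c(x_i)=c_i$. Setting $C=c(X)$ gives another null law, and there are only countably many such functions. The hypothesis therefore implies that, for almost every $\mathbf x$ and every $c$, the synthetic lifetimes are i.i.d. uniform given $\mathbf X=\mathbf x$ and $(C_i)=c$. This proves the independence.

The likelihood ratio of the output is the conditional expectation of the product above. It equals
$$\sum_{S\subseteq\{1,\dots,n\}}n^{-|S|/2}c_S\prod_{i\in S}h(X_i),\qquad c_S=E_*\Big[\prod_{i\in S}\Delta_i\sigma(T_i)\,\Big|\,\text{output}\Big].$$
The $c_S$ do not depend on $h$. Since $\Delta_i=1\{C_i=\infty\}$, the independence gives $|c_S|\le2^{-|S|}$.

Except with probability at most $1/n$, the covariates lie in different cells. The $h(X_i)$ are then independent fair signs, and the mean over $h$ of the squared difference between the likelihood ratio and 1 is at most
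$$\sum_{S\ne\emptyset}(4n)^{-|S|}\le e^{1/4}-1.$$
The mean over $h$ of the total variation distance between the output laws is therefore at most $\frac12\sqrt{e^{1/4}-1}+1/n$. This is below $0.267$ for large $n$. Take $P_n=P_h$ for an $h$ whose distance is at most the mean. Kernels cannot increase total variation, which gives the final claim. ∎
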